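\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Generalization for Modular Addition by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
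\maketitle

\begin{abstract}
This paper gives a short proof of the uniform convergence theorem of Huang and Li: two-layer networks of width $d$ for addition modulo $p$ have sample complexity $\tO(dp)$ under trigonometric, piecewise-polynomial and rational--exponential activations. Their proof rests on a Warren-type theorem from real algebraic geometry and on the theory of the Natarajan dimension. We need neither. By an argument of Forster, which we give in full, the number of sign patterns of any finite list of real functions is at most the square of the dimension spanned by their subset products. For a network, multiplying out bounds this dimension, and the binary Vapnik--Chervonenkis inequality finishes the proof. We then deduce both width-independent margin theorems of Huang and Li by sampling neurons, and we shorten their proof of the expressivity gap between sine and ReLU.
\end{abstract}

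\section{Introduction}

A sine neuron can shatter arbitrarily large sets of integers \citep[Lem.~7.2]{AB}, so a sine network with few parameters need not generalize. \citet{HL} show that it does generalize on \emph{modular addition}, where the input counts the occurrences of $p$ tokens in a sequence of length $m$. Their main generalization theorem (Thm.~5.6 there) bounds the gap between training and test error by $\tO(\sqrt{dp/n})$, for width $d$ and $n$ samples, over three families of activations. Two sine neurons compute the task exactly, so $\tO(p)$ samples suffice to learn it.

Their proof takes the classical route. For each family it rewrites the network as a polynomial, by changing variables or partitioning the parameters. It then applies a bound of \citet{Warren} type on sign patterns, converts the count into a Natarajan dimension, and invokes the fundamental theorem of multiclass learning. We replace these steps with one principle, valid for arbitrary real functions on an arbitrary set:
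\begin{center}
\textit{If the subset products of $f_1,\dots,f_N$ span $R$ dimensions, then $f_1,\dots,f_N$ have at most $R^2$ sign patterns.}
\end{center}
Exponentials and indicator functions enter a dimension count as easily as monomials do, so the network never has to be made polynomial.

Our contributions are as follows.
\begin{enumerate}
\item \textbf{A simpler proof of uniform convergence.} This is our main result. We prove the theorem for all three families, with explicit constants and for every data distribution (Thm.~\ref{thm:main}). The complete proof is App.~\ref{app:patterns}--\ref{app:finish}. The only theorem it quotes is the Vapnik--Chervonenkis inequality.
\item \textbf{Margin guarantees from the same theorem.} Sampling neurons reduces the overparameterized bounds to Thm.~\ref{thm:main}, without vector contraction, chaining or peeling (Thm.~\ref{thm:margin}). A short construction gives ReLU interpolants whose normalized margin decays as $1/m$, where the earlier guarantee decayed at least exponentially (Thm.~\ref{thm:construction}).
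\item \textbf{A shorter expressivity gap.} Comparing the scores at three collinear inputs gives the ReLU width lower bound with a slightly better constant (Thm.~\ref{thm:relu}).
\end{enumerate}

\section{Related work}

\paragraph{Modular arithmetic.}
The task became a standard testbed with the discovery of grokking \citep{Power}, and trained networks solve it with Fourier features \citep{Nanda,He}. Our model, the activation families and the statements we reprove are those of \citet{HL}. We do not revisit their experiments or their lower bounds on sample complexity and capacity.

\paragraph{Capacity and generalization.}
Parameter-counting bounds for such networks usually pass through polynomial sign patterns \citep{Warren,GJ,AB}, as do recent capacity estimates \citep{Zhang,Sarangi}. We keep three devices from this literature: shifting functions to remove zeros, clearing sigmoid denominators on integer inputs \citep{BW}, and splitting parameters according to the active piece \citep{BMM}.

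\paragraph{Linear algebra and sign patterns.}
\citet{RBG} count the \emph{zero} patterns of polynomials by showing that suitable subset products are linearly independent. \citet{Forster} proves a sign-rank bound which implies that a matrix whose $M$ rows have orthogonal sign vectors has rank at least $\sqrt M$. Our principle is Forster's bound applied to the matrix of subset products. Steps 2 and 3 in the proof of Lem.~\ref{lem:patterns} are his argument, with the normalization found by a known variational method \citep[cf.][]{Tyler,Barthe}. The theorems of Warren and Forster are both standard tools for sign rank \citep{AMY}, but we have not seen the second used in this way to replace the first.

\paragraph{Margins and overparameterization.}
Approximating a convex combination by a few sampled terms is Maurey's method \citep{Pisier}. \citet{SFBL} derive margin bounds from it, and \citet{Hsu} sparsify networks by sampling. App.~\ref{app:margin} follows this approach. Huang and Li instead use vector contraction \citep{FR}, together with Dudley's integral or peeling \citep{GRS}.

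\section{Model setup}

\textbf{Notation. }Let $p,m\ge2$ be integers and $[p]=\{0,\dots,p-1\}$. The standard basis of $\R^p$ is $e_0,\dots,e_{p-1}$, and $\|\cdot\|$ is the Euclidean norm. The symbol $\tO$ hides constants and polylogarithmic factors.

\textbf{Task and data. }An input is a vector of token counts, and its label is the sum of the tokens:
\[
\X_m=\{x\in\Z_{\ge0}^p:\|x\|_1=m\},\qquad y(x)=\sum_{r\in[p]}r\,x_r \bmod p .
\]
Let $\D_m$ be the law of $(x,y(x))$ when the $m$ tokens are independent and uniform. The training set $S$ consists of $n$ independent examples, and $\PP_S$ is its empirical distribution.

\textbf{Model. }A network $\theta=(W,V)\in\R^{d\times p}\times\R^{p\times d}$ has scores $s^\theta(x)=V\sigma(Wx)$. We write $w_1,\dots,w_d$ for the rows of $W$. The prediction $h_\theta(x)$ is the unique class of largest score, and a tie counts as an error. Thus
\[
h_\theta(x)\ne y\iff\gamma_\theta(x,y)\le0,\qquad\text{where}\quad
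\gamma_\theta(x,y)=\min_{\ell\ne y}\bigl(s^\theta_y(x)-s^\theta_\ell(x)\bigr).
\]
The smallest margin $\gamma_\theta(x,y)$ over the training set is denoted $\gamma_\theta(S)$.

\section{Expressivity of sine and ReLU networks}

The next two statements contain Thms.~4.1--4.4 of \citet{HL}. Their proofs are in App.~\ref{app:expressivity}. The proof of the main theorem does not use them.

\begin{theorem}[Sine networks]\label{thm:sine}
For each $m$, some sine network of width $2$ is correct on all of $\X_m$. With a first-layer bias, one such network works for every $m$. Without bias, one network of width $\lfloor(p-1)/2\rfloor$ has accuracy at least $1-1/p$ for odd $p$, and at least $1-2/p$ for even $p$, under every $\D_m$.
\end{theorem}

\begin{theorem}[ReLU networks]\label{thm:relu}
A ReLU network that is correct on all of $\X_m$ has $d\ge(m+1)/p-1$, and hence $d\ge(m-p)/(p+2)$. No ReLU network is correct on all of $\X_{m_1}\cup\X_{m_2}$ if $m_1\not\equiv m_2\pmod p$.
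\end{theorem}

\section{Generalization in the underparameterized regime}

We now state the main theorem. App.~\ref{app:outline} outlines the proof and App.~\ref{app:main} gives it in full.

\begin{definition}[Activation families]\label{def:families}
We consider the following activations. Each comes with a number $\kappa\ge1$ that enters the final bounds only through its logarithm.
\begin{enumerate}
\item \emph{Trigonometric polynomial:} $\sigma(t)=a_0+\sum_{k=1}^K(a_k\cos kt+b_k\sin kt)$ with $K\ge1$. Put $\kappa=2Km$.
\item \emph{Polynomial--rational--exponential:} $\sigma(t)=Q(t)\,\dfrac{ae^{\lambda t}+b}{ce^{\lambda t}+\tau}$, where $Q$ is a polynomial of degree at most $r$, $a,b,\lambda\in\R$, $c\ge0$ and $\tau>0$. Put $\kappa=\max\{r,2m\}$.
\item \emph{Piecewise polynomial:} there are $-\infty=b_0<b_1<\dots<b_L=\infty$ such that $\sigma$ is a polynomial of degree at most $r$ on each $(b_{\ell-1},b_\ell]\cap\R$. Put $\kappa=\max\{r,L\}$.
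\end{enumerate}
\end{definition}

These families include sine, sigmoid, SiLU, QuickGELU, ReLU and the monomials.

\begin{theorem}[Uniform convergence]\label{thm:main}
Let $\sigma$ be as in Def.~\ref{def:families}, let $\D$ be any distribution on $\X_m\times[p]$, and fix $t\in\R$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\D^n$, every network $\theta$ of width $d$ satisfies
\[
\bigl|\PP_{\D}[\gamma_\theta(X,Y)\le t]-\PP_S[\gamma_\theta(X,Y)\le t]\bigr|
\;\le\;\varepsilon(d,\delta):=\sqrt{\frac{64\,dp\log(2\kappa np)+8\log(4/\delta)}{n}} .
\]
In particular, the case $t=0$, $\D=\D_m$ is Thm.~5.6 of \citet{HL}:
\[
\sup_\theta\bigl|\PP_{\D_m}[h_\theta(X)\ne Y]-\PP_S[h_\theta(X)\ne Y]\bigr|
\le\tO\Bigl(\sqrt{\tfrac{dp+\log(1/\delta)}{n}}\Bigr).
\]
\end{theorem}

\begin{corollary}[ERM with constant-width sine networks]\label{cor:erm}
Fix $d\ge2$. Sine networks of width $d$ that interpolate $S\sim\D_m^n$ exist, and with probability at least $1-\delta$ all of them have error at most $\varepsilon(d,\delta)$. The sample complexity is therefore $\tO(p)$.
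\end{corollary}

The Natarajan dimension plays no part in the proof, but the same count bounds it. Recall that it is the largest $n$ for which there are inputs $x_1,\dots,x_n$ and labels $y_i\ne y_i'$ such that the class realizes all $2^n$ ways of predicting $y_i$ or $y_i'$ at each $x_i$.

\begin{corollary}[Capacity]\label{cor:capacity}
The Natarajan dimension of the width-$d$ class and the VC-dimension of its error sets $\{(x,y):h_\theta(x)\ne y\}$ are both at most $16\,dp\log_2(16\kappa dp^2)$.
\end{corollary}

\begin{remark}[The factor $\log n$]
A family of VC-dimension $v\ge1$ has uniform deviation $\mathcal O(\sqrt{(v+\log(1/\delta))/n})$ \citep[Thm.~6.8]{SSBD}. By Cor.~\ref{cor:capacity}, the factor $\log(2\kappa np)$ in the case $t=0$ can thus be replaced by $\mathcal O(\log(\kappa dp))$. So no logarithmic factor is lost relative to the explicit bounds in the appendix of Huang and Li.
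\end{remark}

\section{Generalization in the overparameterized regime}

A wide network with a large normalized margin is close to a random narrow one. Applying Thm.~\ref{thm:main} to the narrow network gives bounds that do not depend on the width (App.~\ref{app:margin}). Write $\|V\|_{1,\infty}$ for the largest $\ell_1$-norm of a row, $\|V\|_2$ for the spectral norm and $\|W\|_F$ for the Frobenius norm.

\begin{theorem}[Margin-based generalization]\label{thm:margin}
Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$ over $S\sim\D_m^n$, for all widths at once.
\begin{enumerate}
\item Every sine network with $\gamma_\theta(S)/\|V\|_{1,\infty}\ge\gamma$ has error $\tO\bigl(p/(\gamma\sqrt n)\bigr)$, with hidden logarithms in $n$, $m$ and $1/\delta$.
\item If $p\ge m$, every ReLU network with $\gamma_\theta(S)/(\|V\|_2\|W\|_F)\ge\gamma$ has error $\tO\bigl(\sqrt{pm}/(\gamma\sqrt n)\bigr)$, with hidden logarithms in $n$ and $1/\delta$.
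\end{enumerate}
\end{theorem}

Thms.~6.2 and~6.3 of \citet{HL} are the cases $\gamma=\Omega(1)$ and $\gamma=\Omega(p^{-1/2}m^{-1.5m-2.5}6.34^{-m})$, respectively. Networks with these margins exist at the widths assumed there, by the next theorem.

\begin{theorem}[High-margin interpolants]\label{thm:construction}
On all of $\X_m$, and with the normalizations above, some sine network of width $2p$ has normalized margin at least $1/2$. Some ReLU network of width $(4m+1)p$ has normalized margin at least $1/\bigl(24(4m+1)\sqrt p\bigr)$.
\end{theorem}

\begin{remark}
At this ReLU margin, Thm.~\ref{thm:margin} gives error $\tO(p\,m^{3/2}/\sqrt n)$. This confirms the view of Huang and Li (their Rmk.~6.4) that their exponential dependence on $m$ comes from the construction.
\end{remark}

\section{Conclusion}

Uniform convergence for these networks follows from a count of dimensions. The activation matters only through the span of the products of one neuron's outputs, and for each family that span has a short explicit list of generators. Compared with Warren's theorem, the method roughly squares the number of patterns, which costs only a constant factor in the sample complexity.

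\appendix

\section{Proof outline}\label{app:outline}

The proof of Thm.~\ref{thm:main} has three steps. Tab.~\ref{tab:compare} compares them with the original argument.
\begin{enumerate}
\item \textbf{From signs to dimension:} The signs of the subset products at a parameter form a parity function. Different patterns give orthogonal parities, so many patterns force a large dimension (Lem.~\ref{lem:patterns}).
\item \textbf{Counting the dimension:} A product of score differences expands into terms that factor over the neurons. It is therefore enough to count for one neuron (Lems.~\ref{lem:neuron} and~\ref{lem:network}).
\item \textbf{From patterns to risk:} Making an error is a binary event decided by $p-1$ score differences, so the binary Vapnik--Chervonenkis inequality applies.
\end{enumerate}

\begin{table}[ht]
\caption{Ingredients of the two proofs of uniform convergence.}\label{tab:compare}
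\centering\small
\begin{tabular}{@{}lp{0.42\linewidth}p{0.33\linewidth}@{}}
\toprule
Step & \citet{HL} & This paper\\
\midrule
Sign patterns & Warren-type theorem (quoted) & Lem.~\ref{lem:patterns} (proved)\\
Activations & Three polynomial descriptions of the whole network, each with its own capacity bound & Three spanning sets for one neuron\\
Risk & Pairwise reduction, Natarajan dimension, multiclass fundamental theorem (quoted) & Binary VC inequality (quoted)\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs in expressivity}\label{app:expressivity}

The sine constructions, the path of inputs and the scaling argument below are those of Huang and Li. The verification without bias and the count along the path are shorter.

\begin{proof}[Proof of Thm.~\ref{thm:sine}]
Let $\phi=2\pi/p$ and $y=y(x)$. The neuron with weights $(\phi r)_{r\in[p]}$ outputs $\sin\phi y$. Adding a bias $\pi/2$, or adding $\pi/(2m)$ to each weight when the length is $m$, turns this into $\cos\phi y$. The scores $\sin\phi\ell\,\sin\phi y+\cos\phi\ell\,\cos\phi y=\cos\phi(y-\ell)$ have their unique maximum at $\ell=y$.

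Without bias, take the neurons $\sin k\phi y$ for $1\le k\le\lfloor(p-1)/2\rfloor$. They form the Fourier basis of the odd functions on $\Z/p\Z$, so we can give class $\ell$ the score $\mathbf 1\{y\equiv\ell\}-\mathbf 1\{y\equiv-\ell\}$. The prediction is correct unless $2y\equiv0$. As $y$ is uniform, this exception has probability $1/p$ for odd $p$ and $2/p$ for even $p$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:relu}]
Along the path $(m-t)e_0+te_1$, the scores are affine on each of at most $d+1$ intervals covering $[0,m]$. The label at an integer $t$ is $t\bmod p$. Suppose one interval contains the integers $t$ and $t+p$. Class $t\bmod p$ beats class $(t+1)\bmod p$ at both points, hence also at $t+1$, which is an error. So each interval contains at most $p$ integers, and $m+1\le p(d+1)$.

The inputs $m_1e_1$ and $m_2e_1$ have positively proportional score vectors, so they receive the same prediction. Their labels differ if $m_1\not\equiv m_2\pmod p$.
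\end{proof}

\section{Proofs in the underparameterized regime}\label{app:main}

\subsection{From sign patterns to dimension}\label{app:patterns}

Let $f_1,\dots,f_N$ be real functions on a nonempty set $\Theta$. The \emph{pattern} of $\theta\in\Theta$ is $\{i:f_i(\theta)>0\}$. The \emph{subset products} are the functions $f_I=\prod_{i\in I}f_i$ for $I\subseteq\{1,\dots,N\}$, with $f_\emptyset=1$. Adding constants to the $f_i$ does not change the linear span of the subset products, as one sees by multiplying out.

\begin{lemma}[Patterns and dimension]\label{lem:patterns}
If the subset products span a space of dimension $R$, there are at most $R^2$ patterns.
\end{lemma}

\begin{proof}
\textbf{Step 1: Orthogonal signs.}
Let $\theta_1,\dots,\theta_M$ have distinct patterns. Subtracting a small positive constant from every $f_i$ keeps these patterns and makes all values $f_i(\theta_j)$ nonzero. Expanding in a basis of the span gives vectors $u_j,v_I\in\R^R$ with $f_I(\theta_j)=\ip{u_j}{v_I}$. Put
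\[
\chi_j(I):=\sgn\ip{u_j}{v_I}=\prod_{i\in I}\sgn f_i(\theta_j).
\]
The $\chi_j$ are distinct parity functions of $I$, so they are orthonormal when $I$ is a uniformly random subset.

Independently of $I$, draw $j$ uniformly from $\{1,\dots,M\}$, and then draw $u$ uniformly from a closed ball around $u_j$. Take the radius positive but so small that always
\begin{equation}\label{eq:signs}
\sgn\ip{u}{v_I}=\chi_j(I).
\end{equation}

\textbf{Step 2: A change of coordinates.}
We minimize the continuous function $\Phi(A)=\E\log\|Au\|$ over $R\times R$ matrices of determinant $1$. To see that a minimizer exists, note that $u$ has bounded density and bounded support. Hence the density of $\ip eu$ is bounded uniformly over unit vectors $e$, and $\E\log|\ip eu|\ge-C$ for some $C$ independent of $e$. If $e$ is a top right singular vector of $A$, then $\|Au\|\ge\|A\|_2|\ip eu|$. So $\Phi(A)\ge\log\|A\|_2-C$, and the minimum is attained.

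For a minimizer $A$, replace $u$ by $Au$ and $v_I$ by $A^{-\top}v_I$, and rescale both to unit length. This preserves \eqref{eq:signs}. If $B$ has trace zero, then $\det e^{tB}=1$, so $t\mapsto\E\log\|e^{tB}u\|$ is now minimized at $t=0$. Its derivative there, $\E\ip u{Bu}$, vanishes. The choice $B=vv^\top-\mathrm{Id}/R$ gives
\[
\E\ip uv^2=1/R\qquad\text{for every unit vector }v.
\]

\textbf{Step 3: Bessel's inequality.}
Let $\hat v_j=\E_I[\chi_j(I)v_I]$. Bessel's inequality in each coordinate gives $\sum_j\|\hat v_j\|^2\le\E_I\|v_I\|^2=1$. Using $|\ip u{v_I}|\le1$, then \eqref{eq:signs}, then Cauchy--Schwarz,
\[
\frac1R=\E\ip u{v_I}^2\le\E|\ip u{v_I}|=\E\ip u{\hat v_j}
\le\Bigl(\frac1M\sum_{j=1}^M\|\hat v_j\|^2\Bigr)^{1/2}\le\frac1{\sqrt M}.\qedhere
\]
\end{proof}

\subsection{Counting the dimension}\label{app:count}

\begin{lemma}[One neuron]\label{lem:neuron}
For any $x_1,\dots,x_N\in\X_m$, the subset products of the functions $w\mapsto\sigma(\ip w{x_i})$ on $\R^p$ span a space of dimension at most $(\kappa N+1)^{3p}$.
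\end{lemma}

\begin{proof}
We list generators. Below, $w^\alpha$ is a monomial with $\alpha\in\{0,\dots,rN\}^p$, and $z\in\Z^p$.

\textbf{Trigonometric polynomial.} Every product is a complex linear combination of the functions $e^{\ii\ip zw}$ with $\|z\|_\infty\le KmN$. There are $(\kappa N+1)^p$ of them. This bounds the real dimension, because real functions that are independent over $\R$ are independent over $\mathbb C$.

\textbf{Polynomial--rational--exponential.} Multiply every product by the same positive function $\prod_{i=1}^N(ce^{\lambda\ip w{x_i}}+\tau)$. This preserves the dimension. The results are combinations of the functions $w^\alpha e^{\lambda\ip zw}$ with $\|z\|_\infty\le mN$, of which there are at most $(\kappa N+1)^{2p}$.

\textbf{Piecewise polynomial.} Partition $\R^p$ into cells according to the pattern of the affine functions $\ip w{x_i}-b_\ell$, for $i\le N$ and $1\le\ell<L$. The subset products of these affine functions are polynomials of degree at most $LN$, so Lem.~\ref{lem:patterns} allows at most $(LN+1)^{2p}$ cells. On a cell $C$, each $\sigma(\ip w{x_i})$ is a polynomial of degree at most $r$. Hence the functions $\mathbf 1_C(w)\,w^\alpha$ generate every product, and there are at most $(\kappa N+1)^{3p}$ of them.
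\end{proof}

\begin{lemma}[The network]\label{lem:network}
For any $t\in\R$ and any $N$ triples $(x_i,y_i,y_i')\in\X_m\times[p]\times[p]$, the functions
$f_i(\theta)=s^\theta_{y_i}(x_i)-s^\theta_{y_i'}(x_i)-t$
have at most $(\kappa N+1)^{8dp}$ patterns.
\end{lemma}

\begin{proof}
We have $f_i=\sum_{j=1}^d(V_{y_ij}-V_{y_i'j})\,\sigma(\ip{w_j}{x_i})-t$. Multiplying out, each $f_I$ is a linear combination of terms
\[
V^\beta\prod_{j=1}^d\Bigl(\prod_{i\in I_j}\sigma(\ip{w_j}{x_i})\Bigr),
\]
where $I_1,\dots,I_d\subseteq I$ and $V^\beta$ is a monomial of degree at most $N$ in the entries of $V$. There are at most $(N+1)^{dp}$ such monomials. The $j$-th bracket, as a function of $w_j$, lies in the space of Lem.~\ref{lem:neuron}. So the $f_I$ span a space of dimension at most $(N+1)^{dp}(\kappa N+1)^{3dp}\le(\kappa N+1)^{4dp}$. Now apply Lem.~\ref{lem:patterns}.
\end{proof}

\subsection{Uniform convergence (Thm.~\ref{thm:main})}\label{app:finish}

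\begin{theorem}[{\citealp{VC}; see \citealp[Thm.~4.3]{AB}}]\label{thm:vc}
Let $\mathcal E$ be a family of events in a finite space with distribution $\D$. Suppose that $\mathcal E$ has at most $\Pi$ distinct intersections with any set of at most $2n$ points. Then for $\varepsilon>0$ and $S\sim\D^n$, the probability that $\sup_{E\in\mathcal E}|\PP_\D[E]-\PP_S[E]|>\varepsilon$ is at most $4\Pi e^{-n\varepsilon^2/8}$.
\end{theorem}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take the events $E_\theta=\{(x,y):\gamma_\theta(x,y)\le t\}$. An example $(x,y)$ lies outside $E_\theta$ exactly when the $p-1$ numbers $s^\theta_y(x)-s^\theta_\ell(x)-t$, $\ell\ne y$, are all positive. The intersection of $E_\theta$ with $2n$ given examples is thus determined by the pattern of $N=2n(p-1)$ such functions. By Lem.~\ref{lem:network}, we may take $\Pi=(2\kappa np)^{8dp}$ in Thm.~\ref{thm:vc}. For $\varepsilon=\varepsilon(d,\delta)$ we then have $4\Pi e^{-n\varepsilon^2/8}=\delta$.
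\end{proof}

\subsection{Consequences (Cors.~\ref{cor:erm} and~\ref{cor:capacity})}

Cor.~\ref{cor:erm} is immediate from Thms.~\ref{thm:sine} and~\ref{thm:main}.

\begin{proof}[Proof of Cor.~\ref{cor:capacity}]
Shattering $n\ge1$ points in either sense produces $2^n$ patterns of at most $n(p-1)$ score differences. Lem.~\ref{lem:network} gives $n\le8dp\log_2(\kappa np)$. With $n=16dp\,\xi$, this reads $2\xi\le\log_2(16\kappa dp^2)+\log_2\xi$. The claim follows from $\log_2\xi\le\xi$.
\end{proof}

\begin{remark}[Other input spaces]
Lem.~\ref{lem:neuron} uses only that the inputs are integer vectors with $\|x\|_\infty\le m$, and its piecewise-polynomial case allows arbitrary real inputs. With $q$ input coordinates and $p$ classes, the dimension in Lem.~\ref{lem:network} is at most $(N+1)^{dp}(\kappa N+1)^{3dq}$. The Natarajan dimension is then $\mathcal O(D\log(\kappa D))$, where $D=d(p+q)$ is the number of parameters. This gives all the Natarajan upper bounds in Tab.~1 of \citet{HL}.
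\end{remark}

\section{High-margin interpolating solutions}

\begin{proof}[Proof of Thm.~\ref{thm:construction}]
With $\omega=e^{2\pi\ii/p}$, both networks use the identity $\sum_{\nu\in[p]}\omega^{\nu(y-\ell)}=p\,\mathbf 1\{\ell=y\}$.

\textbf{Sine} (the construction of Huang and Li). As in Thm.~\ref{thm:sine}, two neurons give the real and imaginary parts of $\omega^{\nu y}$. Taking the real part of the identity gives a network with margin $p$ and $\|V\|_{1,\infty}\le2p$.

\textbf{ReLU.} Let $t_\nu(x)=\sum_r\{\nu r/p\}\,x_r\in[0,m]$, where braces denote the fractional part. Then $e^{2\pi\ii t_\nu(x)}=\omega^{\nu y(x)}$. Let $\psi$ be the piecewise-linear interpolant of $e^{2\pi\ii t}$ at the multiples of $1/4$. Its error is at most $\frac18(\frac14)^2(2\pi)^2<\frac13$. Hence the scores
\[
s_\ell(x)=\operatorname{Re}\sum_{\nu\in[p]}\omega^{-\nu\ell}\,\psi(t_\nu(x))
\]
are within $p/3$ of $p\,\mathbf 1\{\ell=y(x)\}$, and the margin is at least $p/3$.

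The slopes of $\psi$ are $4(\ii^{k+1}-\ii^k)$, so on $[0,m]$ we have $\psi(t)=1+\sum_{k=0}^{4m-1}c_k\ReLU(t-k/4)$ with $|c_k|\le8$. On $\X_m$ the constant $1$ equals the linear form $\sum_rx_r/m$. Each $\nu$ therefore needs $4m+1$ neurons without bias, with weights in $[-1,1]$, and $\|W\|_F\le p\sqrt{4m+1}$. The second layer is $V=\operatorname{Re}(F\otimes c)$, where $F=(\omega^{-\nu\ell})_{\ell,\nu}$ and $c=(1,c_0,\dots,c_{4m-1})$. Since $\|F\|_2=\sqrt p$, we get $\|V\|_2\le8\sqrt{p(4m+1)}$. Dividing $p/3$ by the two norm bounds gives the claim.
\end{proof}

\section{Margin bounds via sampling}\label{app:margin}

\begin{lemma}[From narrow to wide networks]\label{lem:transfer}
Suppose the conclusion of Thm.~\ref{thm:main} holds for width $d'$ and $t=\gamma/2$, and all training inputs lie in $G\subseteq\X_m$. Let $\theta$ be a network of any width with $\gamma_\theta(S)\ge\gamma$. Suppose a random network $\theta'$ of width $d'$ satisfies
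\begin{equation}\label{eq:approx}
\PP_{\theta'}\bigl[\|s^{\theta'}(x)-s^\theta(x)\|_\infty\ge\gamma/4\bigr]\le1/n\qquad\text{for each }x\in G.
\end{equation}
Then $\PP_\D[h_\theta(X)\ne Y]\le\varepsilon(d',\delta)+2/n+\PP_\D[X\notin G]$.
\end{lemma}

\begin{proof}
When the scores differ by less than $\gamma/4$, the margins differ by less than $\gamma/2$. Hence
\begin{align*}
\PP_\D[\gamma_\theta\le0,\ X\in G]
&\le\E_{\theta'}\PP_\D[\gamma_{\theta'}\le\gamma/2]+1/n\\
&\le\E_{\theta'}\PP_S[\gamma_{\theta'}\le\gamma/2]+\varepsilon(d',\delta)+1/n
\;\le\;\varepsilon(d',\delta)+2/n.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:margin}]
Both bounds are trivial if $p>n$, so logarithms of $p$ may be absorbed into logarithms of $n$.

\textbf{Sine.} Rescale so that $\|V\|_{1,\infty}=1$. For class $\ell$, draw the neuron $\sgn(V_{\ell j})\sin\ip{w_j}x$ with probability $|V_{\ell j}|$, and the zero neuron with the remaining probability. Its value lies in $[-1,1]$ and has mean $s^\theta_\ell(x)$. Average $k=\lceil32\gamma^{-2}\log(2pn)\rceil$ independent draws for each class, which gives a network of width $pk$. By Hoeffding's inequality, the probability in \eqref{eq:approx} is at most $2pe^{-k\gamma^2/32}\le1/n$. Lem.~\ref{lem:transfer} with $G=\X_m$ bounds the error by $\varepsilon(pk,\delta)+2/n=\tO(p/(\gamma\sqrt n))$.

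\textbf{ReLU.} Let $T=\lceil\log_2(4pn/\delta)\rceil$ and $G=\{x\in\X_m:\|x\|_\infty\le T\}$. Since $m\le p$,
\[
\PP_{\D_m}[X\notin G]\le p\binom mTp^{-T}\le\frac p{T!}\le\frac\delta{2n}.
\]
So all training inputs lie in $G$ with probability at least $1-\delta/2$. On $G$ we have $\|x\|\le B:=\sqrt{mT}$.

By homogeneity, rescale so that $\|V\|_2=\|W\|_F=1$. Draw $j$ with probability $\|w_j\|^2$, and take the neuron $\ReLU(\ip{w_j}x/\|w_j\|)$ with output weights $a_\ell=V_{\ell j}/\|w_j\|$. For $x\in G$, its output to class $\ell$ has mean $s^\theta_\ell(x)$ and absolute value at most $B|a_\ell|$. Also $\E a_\ell^2\le\sum_jV_{\ell j}^2\le1$.

Replace $a_\ell$ by $0$ whenever $|a_\ell|>8B/\gamma$. This moves the mean by at most $B\,\E a_\ell^2/(8B/\gamma)\le\gamma/8$. The output now has variance at most $B^2$ and lies within $16B^2/\gamma$ of its mean. Average $k=\lceil214B^2\gamma^{-2}\log(2pn)\rceil$ independent draws, shared by all classes, which gives a network of width $k$. By Bernstein's inequality at deviation $\gamma/8$, the probability in \eqref{eq:approx} is at most $2p\exp\bigl(-3k\gamma^2/(640B^2)\bigr)\le1/n$. Lem.~\ref{lem:transfer}, applied with $\delta/2$ in place of $\delta$, bounds the error by $\varepsilon(k,\delta/2)+3/n=\tO(\sqrt{pm}/(\gamma\sqrt n))$.
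\end{proof}

\end{document}
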